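\documentclass[10pt,conference,compsocconf,onecolumn]{IEEEtran}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algorithmic,caption}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{defn}{Definition}
\newcommand{\EX}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\tO}{\widetilde{O}}

\begin{document}

\title{Beyond the Closest Point: Minimax Rates for Distribution Regression of Every Smoothness Order under a Doubling Measure}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We consider regression on $\beta$-H\"older densities on $[0,1]^k$, drawn from a meta distribution of doubling dimension $d$ in $L_1$. The existing theory for this model stops at Lipschitz regression functions. We determine how many distributions are needed, up to logarithmic factors, for every smoothness order $\alpha\ge1$ and all $d,k,\beta$. The classical intrinsic-dimension rate $m^{-\alpha/(2\alpha+d)}$ fails for every $\alpha>1$. It holds with $\alpha$ replaced by an explicit smaller number $\alpha_*$. For integer $\alpha$ and large $d$,
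\[
\alpha_*=1+q+\dots+q^{\alpha-1},\qquad q=1-\frac{k}{(k+\beta)d}.
\]
We then give an adaptive algorithm which, with exact labels, reaches error $\epsilon$ from $\tO(\epsilon^{-d/\alpha_*}+\epsilon^{-4-k/\beta})$ sample points in total. This count is optimal up to logarithmic factors whenever the first term dominates.
\end{abstract}

\section{Introduction}

In distribution regression the covariates $P_1,\dots,P_m$ are probability distributions, drawn independently from a meta distribution $\Psi$. Each has a label $Y_i$ with mean $f(P_i)$, and each is seen only through sample points. The task is to estimate $f(P)$ for a new $P\sim\Psi$. For example, $P$ may describe the repeated measurements of one patient, and $f(P)$ a risk score.

The basic nonparametric model is due to P\'oczos, Rinaldo, Singh and Wasserman \cite{prsw}. Its main assumptions are:
\begin{itemize}
\item the distributions have H\"older densities and are compared in $L_1$;
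\item $\Psi$ is a doubling measure of dimension $d$;
\item $f$ is H\"older continuous of some order $\alpha\le1$.
\end{itemize}
Their Kernel-Kernel estimator has error $m^{-\alpha/(2\alpha+d)}$ when every distribution supplies many points. Ramazanli \cite{ram} studied an adaptive version with exact labels and Lipschitz $f$. His algorithm searches for one distribution close to $P$ and returns its label. For $\beta$-H\"older densities in dimension $k$, it reaches error $\epsilon$ by taking about $\epsilon^{-2-k/\beta}$ points from each of about $\epsilon^{-d}$ distributions. He asked how far the sample count can be reduced.

For large $d$ the main cost is the factor $\epsilon^{-d}$, and a Lipschitz assumption cannot remove it. Many regression functions are much smoother, however. Examples are smooth functions of moments, expectations $\EX h(X_1,\dots,X_j)$ with bounded $h$, and smooth networks applied to an average of bounded features. Finite-dimensional theory suggests that smoothness $\alpha$ should lower $\epsilon^{-d}$ to $\epsilon^{-d/\alpha}$.

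We show that this is false for every $\alpha>1$, and we find the correct exponent. Put $\gamma=k/(k+\beta)$ and $q=1-\gamma/d$. Write $\alpha=\ell+\theta$ with $\ell$ an integer and $0<\theta\le1$. If $d>\gamma$ and $\alpha\le1+d/(2\gamma)$, the smoothness that can actually be used is
\begin{equation}\label{eq:closed}
\alpha_*=1+q+\dots+q^{\ell-1}+\theta q^{\ell}.
\end{equation}
The recursion \eqref{eq:rec} below gives $\alpha_*$ in all cases. Up to logarithmic factors:
\begin{itemize}
\item the minimax error from $m$ well-sampled distributions is $m^{-\alpha_*/d}$ with exact labels, and $m^{-\alpha_*/(2\alpha_*+d)}$ with noisy labels (Theorem~\ref{thm:rate});
\item in the adaptive model of \cite{ram}, the optimal total number of sample points is $\epsilon^{-d/\alpha_*}$ whenever $d/\alpha_*\ge4+k/\beta$ (Theorem~\ref{thm:count}).
\end{itemize}
For instance, let $k=\beta=1$, $d=20$ and $\alpha=3$. The closest point algorithm uses about $\epsilon^{-23}$ points, and the optimum is about $\epsilon^{-6.84}$.

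Formula \eqref{eq:closed} has a geometric explanation. The unit cube has room for about $t^{-\gamma}$ disjoint H\"older bumps of mass $t$. A ball of radius $t^q$ can contain $(t^q/t)^d=t^{-\gamma}$ balls of radius $t$, so each small ball can be marked by its own bump. A bounded derivative can respond to these bumps in unrelated ways. A polynomial can multiply such responses across the nested scales $t,t^q,t^{q^2},\dots$. This produces unrelated values of size $t^{1+q+q^2+\cdots}$ on different balls of radius $t$. Our upper bound shows that, in the range of \eqref{eq:closed}, nothing worse can happen.

\section{Related work}

Nearest neighbor rates in terms of covering numbers go back to Kulkarni and Posner \cite{kp}. Kpotufe \cite{kpo} established the minimax rate for Lipschitz regression under a doubling measure when the covariates are observed. These works, like \cite{prsw,ram}, use smoothness of order at most one. The case $\alpha=1$ of Theorem~\ref{thm:rate} recovers their exponents; our contribution is the range $\alpha>1$.

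Stone's rate \cite{stone} extends to higher smoothness on low-dimensional subsets of a fixed Euclidean space. Bickel and Li \cite{bl} treated manifolds. Nakada and Imaizumi \cite{ni} obtained $m^{-\alpha/(2\alpha+d)}$, up to logarithms, for all $\alpha$ under a Minkowski dimension bound. Their constants grow with the ambient dimension. A density resolved to accuracy $\epsilon$ has $\epsilon^{-k/\beta}$ coordinates, so these results do not determine the exponent in our model.

For infinite-dimensional covariates, Lin and Yao \cite{ly} use two derivatives, assuming a smooth manifold in $L_2$. Jirak, Kneip, Meister and Pahl \cite{jkmp} analyze local polynomial estimators of Fr\'echet differentiable functionals. Szab\'o et al.\ \cite{sspg} give rates for distribution regression under source conditions in a reproducing kernel Hilbert space. We know of no earlier minimax rate for $\alpha>1$ in the doubling model of \cite{prsw,ram}.

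Several of our tools are classical. Piecewise Taylor approximation comes from \cite{kt}. Multiscale decompositions of a set with small covering numbers are used in the entropy theory of convex hulls \cite{ckp}, which is closely related to the case of linear $f$. Lemma~\ref{lem:width} is an elementary change of density in the style of \cite{maurey}. We also use the leave-one-out identity for least squares, successive elimination \cite{emm}, and lower bounds by random signs \cite{tsy}. The new parts are the recursion for products of increments and the construction that matches it.

\section{Preliminaries}

We identify a distribution with its density. Let $\cP$ be the set of probability densities on $[0,1]^k$, with the $L_1$ norm $\|\cdot\|$ and closed balls $B(p,r)$. Let $\cH\subset\cP$ consist of the densities whose H\"older norm of order $\beta>0$ is at most $\Lambda$. We write $b=\beta/k$, so that $\gamma=1/(1+b)$.

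\begin{defn}
A probability measure $\Psi$ on $\cH$ is \textbf{doubling of dimension} $d>0$ if
\[
\Psi(B(p,r))\le C_0\,(r/r')^d\,\Psi(B(p,r'))
\]
for all $p$ in its support and all $0<r'\le r$.
\end{defn}

We allow a constant $C_0$, as \cite{prsw,kpo} do. Our upper bounds hold for all $C_0$ and $\Lambda$, including the choice $C_0=1$ of \cite{ram}. For the lower bounds, $C_0$ and $\Lambda$ must exceed constants depending on $d,k,\beta,\alpha$.

Two consequences will be used often. Let $z$ be in the support. Since $\cP$ has diameter $2$, we have $\Psi(B(z,t))\gtrsim t^d$ for $t\le1$. Also, for $t\le\rho$,
\begin{equation}\label{eq:cover}
\operatorname{supp}\Psi\cap B(z,5\rho)\ \text{ is covered by }O((\rho/t)^d)\text{ balls of radius }t.
\end{equation}
Indeed, points of this set at mutual distances above $t$ are centers of disjoint balls of radius $t/2$ inside $B(z,6\rho)$. Each of these balls has mass $\gtrsim(t/\rho)^d\,\Psi(B(z,6\rho))$.

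A bounded kernel $W$ on $([0,1]^k)^j$ defines the multilinear form $W[v_1,\dots,v_j]=\int W\,v_1\otimes\dots\otimes v_j$. We write $W[v^j]$ when all arguments are equal. If fewer than $j$ arguments are given, the result is a kernel in the remaining variables.

\begin{defn}
Let $\alpha=\ell+\theta\ge1$, with $\ell$ an integer and $0<\theta\le1$. The class $\cF_\alpha$ consists of the functions $f:\cP\to\R$ that have symmetric kernels $f^{(j)}(p)$, $0\le j\le\ell$, with $f^{(0)}=f$, such that for all $p,p'\in\cP$,
\[
\|f^{(j)}(p)\|_\infty\le1,\qquad \|f^{(\ell)}(p)-f^{(\ell)}(p')\|_\infty\le\|p-p'\|^\theta,
\]
and $\frac{d}{du}f^{(j)}(p_u)=f^{(j+1)}(p_u)[p'-p]$ for $j<\ell$ along the segment $p_u=p+u(p'-p)$.
\end{defn}

This is the usual H\"older class for the $L_1$ norm. For $\alpha=1$ it is the class of bounded Lipschitz functions. Constants may depend on $d,k,\beta,\alpha,\Lambda,C_0$, which are known to the learner. A tilde, as in $\tO$, hides powers of logarithms.

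\medskip\noindent\textbf{The exponent.} Define
\begin{equation}\label{eq:rec}
\begin{gathered}
g(u)=\max\Big\{\frac1d,\ \ \frac1{2d}+\frac{1+b}{2}\,u,\ \ \Big(\frac12+b\Big)u\Big\},\\
s_0=\frac{\theta}{d},\qquad s_j=\min_{0\le u\le1}\big\{(1-u)s_{j-1}+g(u)\big\},\qquad s=s_\ell,\qquad \alpha_*=ds.
\end{gathered}
\end{equation}
We always have $s\ge1/d$, and the choice $u=0$ gives
\begin{equation}\label{eq:trivial}
s_j\le(\theta+j)/d.
\end{equation}
The function $g$ equals $1/d$ on $[0,\gamma/d]$ and has slope at least $1/(2\gamma)$ afterwards. For $\alpha>1$ this has the following consequences.
\begin{itemize}
\item The choice $u=\min(1,\gamma/d)$ gives $\alpha_*<\alpha$.
\item We have $\alpha_*>1$ if $d>\gamma$, and $\alpha_*=1$ otherwise. So smoothness improves on the closest point exponent exactly when $d>k/(k+\beta)$.
\item If $d>\gamma$ and $s_{j-1}\le1/(2\gamma)$, then $u=\gamma/d$ is optimal and $s_j=1/d+qs_{j-1}$. With \eqref{eq:trivial}, this proves \eqref{eq:closed}.
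\item The choice $u=1$ gives $\alpha_*\le d\,g(1)$, however large $\alpha$ is.
\end{itemize}

\medskip\noindent\textbf{Approximating and estimating densities.} Let $S_h$ be the $L_2$ projection onto piecewise polynomials of degree less than $\beta$ on the $N=2^{hk}$ dyadic cubes of side $2^{-h}$. Put $D_0=S_0$ and $D_h=S_h-S_{h-1}$. These operators have rank $O(N)$. Their kernels are $O(N)$ in size and vanish outside distance $O(2^{-h})$ of the diagonal. Combined with Taylor's theorem on each cube, this gives the standard bounds
\begin{equation}\label{eq:proj}
\|v-S_hv\|_\infty\lesssim N^{-b},\qquad
\|D_hv\|\lesssim\min(\|v\|,N^{-b}),\qquad
\|D_hv\|_\infty\lesssim\min(N\|v\|,N^{-b}),
\end{equation}
whenever $v$ is a member of $\cH$ or a difference of two members.

For $p\in\cH$, $0<r\le2$ and $0<\zeta<1/2$, a sample of size
\begin{equation}\label{eq:dens}
n\ge Cr^{-2}\big(r^{-1/b}+\log(1/\zeta)\big)
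\end{equation}
yields an estimate $\widehat p\in\cH$ with $\|\widehat p-p\|\le r$, except with probability $\zeta$. To see this, apply $S_h$ to the empirical measure, with $N\asymp r^{-1/b}$. The expected error is $O(N^{-b}+\sqrt{N/n})$. One point changes the error by $O(1/n)$, so McDiarmid's inequality applies as in \cite{dl}. Finally, moving to a nearest element of the compact set $\cH$ at most doubles the error.

\section{Main Results}

\noindent\textbf{Problem setup:} The doubling measure $\Psi$ and the function $f\in\cF_\alpha$ are unknown. The target is $P=P_0\sim\Psi$, and all probabilities include its draw. We consider two models.

In the \emph{passive model} \cite{prsw}, we receive $n$ points from each of the independent draws $P_0,\dots,P_m$, and labels $Y_i=f(P_i)+\xi_i$ for $i\ge1$. The observations are i.i.d.\ across $i$. Given $P_i$ and its points, $\xi_i$ has mean zero and variance at most $\sigma^2$.

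In the \emph{oracle model} \cite{ram}, we may repeatedly draw a new distribution from $\Psi$, take a point from $P$ or from any drawn distribution, or request the exact label of a drawn distribution.

\medskip
Both models use the same predictor. Let $x_0,\dots,x_m\in\cH$ be estimates of $P_0,\dots,P_m$. Theorem~\ref{thm:geom} below builds a subspace $V\subset\R^{m+1}$ from these estimates and two parameters $M$ and $\rho$. We run that construction on a random ordering of the indices, so that it treats them symmetrically. Let $\Pi$ be the orthogonal projection onto $V$. If $\Pi_{00}\le1/2$, set
\begin{equation}\label{eq:pred}
\widehat Y=\frac{1}{1-\Pi_{00}}\sum_{i=1}^m\Pi_{0i}Y_i,
\end{equation}
clipped to $[-1,1]$. Otherwise set $\widehat Y=0$. Formula \eqref{eq:pred} is the least squares fit in $V$ to the known labels, evaluated at the target.

In the oracle model we first collect distributions near the target. Fix $\rho\le1$ and $\zeta$, and choose the integer $I$ with $2^I\rho\in[1,2)$. To \emph{compare} two distributions, go through the stages $r=2^I\rho,\dots,2\rho,\rho$. At each stage, estimate both from fresh points to accuracy $r$, each with failure probability $\zeta/(2I+2)$. Reject as soon as the two estimates are more than $3r$ apart, and accept if this never happens. The routine $\mathrm{Near}(Q)$ draws from $\Psi$ until a comparison with $Q$ accepts, and returns the accepted distribution.

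\begin{algorithm}
\caption*{\textbf{Anchored Least Squares Distribution Regression}}
\textbf{Input:} $\epsilon$, the class parameters, and the oracle
\begin{algorithmic}[1]
\STATE $M\leftarrow\big(\epsilon^{-1}\log^{2\ell+2}(1/\epsilon)\big)^{1/s}$,\quad $\eta\leftarrow M^{-s}$,\quad $\rho\leftarrow\min\{1,(\eta^2M)^{-1/d}\}$
\STATE $m\leftarrow\lceil\rho^dM\log^{2\ell+2}M\rceil$,\quad $\zeta\leftarrow\rho^d/m^2$
\STATE Draw an anchor $Z\leftarrow\mathrm{Near}(P)$
\STATE For $i=1,\dots,m$, draw $P_i\leftarrow\mathrm{Near}(Z)$ and request $Y_i$
\STATE From fresh points, estimate each of $P_0,\dots,P_m$ to accuracy $\eta$ with failure probability $\zeta$
\STATE Build $V$ from these estimates, with parameters $M$ and $\rho$
\end{algorithmic}
\textbf{Output:} $\widehat Y$ from \eqref{eq:pred}
\end{algorithm}

The following two theorems are stated for large $m$ and small $\epsilon$.

\begin{theorem}\label{thm:rate}
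Consider the passive model.
\begin{enumerate}
\item[(a)] Let $\sigma=0$ and $n\ge Cm^{s(2+k/\beta)}$. The predictor \eqref{eq:pred} has error $\tO(m^{-s})$ with probability at least $3/4$. For every predictor there are $\Psi$ and $f$ for which the error is at least $c\,m^{-s}/\sqrt{\log m}$ with probability greater than $1/4$.
\item[(b)] Let $\sigma=1$ and $n\ge Cm^{s(2+k/\beta)/(2s+1)}$. Then
\[
\inf_{\widehat Y}\ \sup\ \EX|\widehat Y-f(P)|=\widetilde\Theta\big(m^{-s/(2s+1)}\big)=\widetilde\Theta\big(m^{-\alpha_*/(2\alpha_*+d)}\big),
\]
where the supremum is over $\Psi$, $f$ and the noise.
\end{enumerate}
Both lower bounds hold even if $\Psi$ is known and all densities are observed exactly.
\end{theorem}

\begin{theorem}\label{thm:count}
Consider the oracle model. With probability at least $3/4$, the algorithm returns $\widehat Y$ with $|\widehat Y-f(P)|\le\epsilon$ after using at most
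\[
\tO(\epsilon^{-1/s})\text{ distributions},\qquad
\tO(\epsilon^{-\min(2,1/s)})\text{ labels},\qquad
\tO(\epsilon^{-1/s}+\epsilon^{-4-k/\beta})\text{ sample points}.
\]
Every procedure with this accuracy and confidence must, in the worst case, take points from $\Omega\big((\epsilon\sqrt{\log(1/\epsilon)})^{-1/s}\big)$ drawn distributions, even if draws and labels are free.

Hence the optimal total number of points is $\widetilde\Theta(\epsilon^{-d/\alpha_*})$ whenever $d/\alpha_*\ge4+k/\beta$, and in particular whenever $d\ge\alpha(4+k/\beta)$.
\end{theorem}

Both results rest on two geometric theorems, which we prove first. Lemmas stated along the way are proved at the end of the section.

\subsection{Approximating smooth functions on a set of densities}

For $y\in\R^{m+1}$ write $|y|_m^2=\frac1{m+1}\sum_iy_i^2$.

\begin{theorem}\label{thm:geom}
Let $M\ge3$, $\eta=M^{-s}$ and $\eta\le\rho\le1$. Assume that $\rho=1$ or $\rho^dM\ge\eta^{-2}$. From any $x_0,\dots,x_m\in\cH$ one can construct a subspace $V\subset\R^{m+1}$ with the following property. Suppose that, for every $t\in[\eta,\rho]$, the points are covered by $O((\rho/t)^d)$ balls of radius $2t$. Then
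\[
\dim V\lesssim\rho^dM\log^{2\ell+1}M,\qquad
\sup_{f\in\cF_\alpha}\ \min_{y\in V}\big|(f(x_i))_i-y\big|_m\lesssim\eta\log^{2\ell+1}M .
\]
\end{theorem}

\begin{proof}
We expand $f$ into polylogarithmically many multilinear terms and approximate each one separately. Below, $x$ ranges over the given points.

\emph{Step 1: a chain of nets.} Let $t_a=\rho2^{-a}$ for $0\le a\le J$, where $J$ is the largest index with $t_J\ge\eta$. Let $\cN_a$ be a maximal subset of the points with mutual distances above $4t_a$. The covering assumption gives $|\cN_a|\lesssim\rho^dt_a^{-d}$.

Let $\pi_J(x)$ be a point of $\cN_J$ nearest to $x$. Let $\pi_{a-1}(x)$ be a point of $\cN_{a-1}$ nearest to $\pi_a(x)$, with ties broken by a fixed rule. Then $\pi_a(x)$ determines all the coarser points of the chain. Put
\[
\bar x=\pi_J(x),\qquad \Delta_a(x)=\pi_a(x)-\pi_{a-1}(x).
\]
We have $\|\Delta_a\|\le8t_a$. Since $f$ is Lipschitz, $|f(x)-f(\bar x)|\le8\eta$.

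\emph{Step 2: the expansion.} Let $\cT_p(y)=\sum_{j\le\ell}f^{(j)}(p)[(y-p)^j]/j!$. Since $f(\bar x)=\cT_{\pi_J}(\bar x)$,
\[
f(\bar x)=\cT_{\pi_0}(\bar x)+\sum_{a=1}^J(\cT_{\pi_a}-\cT_{\pi_{a-1}})(\bar x)
=\sum_{a=0}^J\sum_{j=0}^{\ell}W_{a,j,\pi_a}\big[(\bar x-\pi_a)^j\big].
\]
Here $j!\,W_{0,j,\pi_0}=f^{(j)}(\pi_0)$. For $a\ge1$, re-expanding $\cT_{\pi_{a-1}}$ around $\pi_a$ gives
\[
j!\,W_{a,j,\pi_a}=f^{(j)}(\pi_a)-\sum_{i=0}^{\ell-j}\frac1{i!}f^{(j+i)}(\pi_{a-1})[\Delta_a^i].
\]
This kernel is symmetric and depends on $x$ only through $\pi_a(x)$. By Taylor's theorem its sup norm is $O(t_a^{\alpha-j})$.

Let $H$ be the least integer with $2^{-H\beta}\le\eta$. By \eqref{eq:proj}, each summand changes by $O(\eta)$ if we replace $\bar x-\pi_a$ with
\[
S_H(\bar x-\pi_a)=\sum_{a'>a}\ \sum_{h\le H}D_h\Delta_{a'} .
\]
Now expand by multilinearity, and use symmetry to order the factors by scale. Both $J$ and $H$ are $O(\log M)$. So, up to a uniform error $O(\eta\log M)$, the value $f(x)$ is a sum of $O(\log^{2\ell+1}M)$ terms $\int W\Phi(x)$, where $\|W\|_\infty\lesssim1$ and
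\begin{equation}\label{eq:phi}
\Phi(x)=A_0\,e_{\pi_a(x)}\otimes D_{h_1}\Delta_{a_1}(x)\otimes\dots\otimes D_{h_j}\Delta_{a_j}(x),\qquad a<a_1\le\dots\le a_j .
\end{equation}
Here $e_p$ is the indicator of $p\in\cN_a$, and $\Phi(x)\in L_1(\cN_a\times([0,1]^k)^j)$ with counting measure on $\cN_a$. The scalar is $A_0=t_a^{\alpha-j}$ for $a\ge1$ and $A_0=1$ for $a=0$.

Only $W$ depends on $f$. It therefore suffices to find, for each $\Phi$, a subspace of dimension $O(\rho^dM)$ within distance $O(\eta)$ of all vectors $(\int W\Phi(x_i))_i$ with $\|W\|_\infty\le1$. We then let $V$ be the sum of these subspaces.

\emph{Step 3: the size of one term.} In this step we assume $a\ge1$ or $\rho=1$, so that $A_0=t_a^{\alpha-j}$. Say that a map $\Phi$ has \emph{size} $(A,\nu,R)$ if
\[
\max_x\|\Phi(x)\|_1\lesssim A,\qquad \int\max_x|\Phi(x)|\lesssim\rho^dA\nu,\qquad \dim\operatorname{span}\{\Phi(x)\}\lesssim\rho^dR .
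\]
The first factor $A_0e_{\pi_a}$ of \eqref{eq:phi} has size $(t_a^{\alpha-j},t_a^{-d},t_a^{-d})$.

Suppose a partial product has size $(A,\nu,R)$, and append the next factor $D_{h_i}\Delta_{a_i}$. Put $t=t_{a_i}$ and $N=2^{h_ik}$, and define $A'$ and $\nu'$ by
\begin{equation}\label{eq:factor}
A'=\min(t,N^{-b}),\qquad A'\nu'=\min(Nt,N^{-b}).
\end{equation}
By \eqref{eq:proj}, the new factor has $L_1$ norm $O(A')$ and sup norm $O(A'\nu')$, and it lies in a fixed space of dimension $O(N)$. So the longer product has size $(AA',\nu\nu',RN)$.

The longer product is also a function of $\pi_{a_i}(x)$, so it takes only $O(\rho^dt^{-d})$ values. This bounds the dimension of its span. It also bounds the integral of the maximum, which is at most the sum of the norms of these values. Hence the longer product has size
\begin{equation}\label{eq:update}
\big(AA',\ \min(\nu\nu',t^{-d}),\ \min(RN,t^{-d})\big).
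\end{equation}

Call a triple $(A,\nu,R)$ \emph{$s'$-thin} if $1\le\nu\le R$ and
\[
A\min\big(1,\sqrt{\nu/T}\big)\le T^{-s'}\qquad\text{for all real }T\in[1,R].
\]
The next lemma is the source of the recursion \eqref{eq:rec}.

\begin{lemma}\label{lem:thin}
Let $0<t\le1$ and $N\ge1$, and define $A',\nu'$ by \eqref{eq:factor}. If $(A,\nu,R)$ is $s_{i-1}$-thin, then the triple \eqref{eq:update} is $s_i$-thin.
\end{lemma}

The initial triple is $(\alpha-j)/d$-thin, and hence $s_{\ell-j}$-thin by \eqref{eq:trivial}. After $j$ applications of Lemma~\ref{lem:thin}, the map \eqref{eq:phi} has a size $(A,\nu,R)$ that is $s$-thin.

\emph{Step 4: the subspace.} We need one more fact.

\begin{lemma}\label{lem:width}
Suppose $\max_x\|\Phi(x)\|_1\le A_1$ and $\int\max_x|\Phi(x)|\le A_2$. Then some subspace of dimension at most $A_1A_2/\eta^2$ is within distance $\eta$ of all vectors $(\int W\Phi(x_i))_i$ with $\|W\|_\infty\le1$.
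\end{lemma}

There are three cases.
\begin{itemize}
\item If $R\le M$, the vectors themselves span a space of dimension $O(\rho^dM)$.
\item If $R>M$ and $\nu\ge M$, thinness at $T=M$ gives $A\le\eta$. The zero subspace works.
\item If $R>M>\nu$, thinness at $T=M$ gives $A^2\nu\le M\eta^2$. Lemma~\ref{lem:width} gives a subspace of dimension $O(\rho^dA^2\nu/\eta^2)=O(\rho^dM)$.
\end{itemize}
It remains to treat $a=0$ when $\rho<1$. Then $|\cN_0|=O(1)$, and all factors in \eqref{eq:phi} are uniformly bounded. Lemma~\ref{lem:width} applies with $A_1,A_2=O(1)$. It gives dimension $O(\eta^{-2})$, which is $O(\rho^dM)$ by assumption.
\end{proof}

\subsection{A matching family of distributions}

We now construct $M$ densities on which a smooth function can take unrelated values of size nearly $M^{-s}$. Let $M=2^J$. Call two words in $\{0,1\}^J$ a \emph{pair} if they differ only in the last bit. Let $(\tau_\omega)$ be uniform random signs that are opposite within each pair and independent across pairs.

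\begin{theorem}\label{thm:hard}
There are densities $p_\omega\in\cH$, $\omega\in\{0,1\}^J$, whose uniform measure is doubling of dimension $d$, with the following property. With probability $1-o(1)$ over $\tau$ as $J\to\infty$, for every
\begin{equation}\label{eq:delta}
0\le\delta\le c\,M^{-s}/\sqrt{\log M}
\end{equation}
there is an $f\in\cF_\alpha$ with $f(p_\omega)=\delta\tau_\omega$ for all $\omega$.
\end{theorem}

\begin{proof}
\emph{Step 1: the scales.} Let $u_i$ attain the minimum that defines $s_i$. Put
\[
J_\ell=J,\qquad J_{i-1}=\lfloor(1-u_i)J_i\rfloor,\qquad \lambda=2^{-1/d},\qquad t_i=\lambda^{J_i},\qquad N_i=2^{J_i-J_{i-1}} .
\]
Split each word as $\omega=(\omega^0,\omega^1,\dots,\omega^\ell)$ by cutting after positions $J_0,\dots,J_{\ell-1}$. For $i\ge1$ the block $\omega^i$ takes $N_i$ values. Since $N_i\asymp2^{u_iJ_i}$,
\[
E_i:=\min\Big\{t_i,\ \sqrt{t_iN_i^{-1-b}},\ N_i^{-1/2-b}\Big\}\asymp2^{-J_ig(u_i)} .
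\]
Also $t_0^\theta=2^{-J_0s_0}$ and $J_{i-1}s_{i-1}+J_ig(u_i)\le J_is_i$. By induction,
\begin{equation}\label{eq:amp}
t_0^\theta E_1\cdots E_\ell\gtrsim M^{-s}.
\end{equation}

\emph{Step 2: the densities.} Fix an integer $\kappa$ with $\lambda^\kappa\le1/4$, and let $e_0,\dots,e_{\kappa-1}$ be the standard basis of $\R^\kappa$. Define
\[
z(\omega)=\sum_{a=1}^J\lambda^a\omega_a\,e_{a\bmod\kappa}.
\]
If two words first differ at position $a$, their images are at distance $\asymp\lambda^a$. For the lower estimate, note that coordinate $a\bmod\kappa$ differs by at least $\frac23\lambda^a$.

Fix disjoint cubes $K_*,K_0,\dots,K_{\kappa-1},U_1,\dots,U_\ell$ in $[0,1]^k$. Fix smooth densities $\psi_*,\psi_0,\dots,\psi_{\kappa-1}$ supported inside $K_*,K_0,\dots,K_{\kappa-1}$. Inside $U_i$ choose $2N_i$ disjoint cubes of side $\asymp N_i^{-1/k}$, indexed by $(j,\pm)$ with $1\le j\le N_i$. In the middle half of each, place a rescaled copy $\varphi_{i,j,\pm}$ of a fixed smooth density. For fixed $i$, any sum of distinct such bumps has H\"older norm $O(N_i^{1+b})$.

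Let $c_0$ be a small constant and put $\mu_i=c_0\min(t_i,N_i^{-1-b})$. Let $r_i$ be the largest power of two not exceeding $\min\{N_i,\max(1,t_iN_i^{1+b})\}$. Considering the cases $t_iN_i^{1+b}\le1$ and $t_iN_i^{1+b}>1$ separately gives
\begin{equation}\label{eq:mass}
\mu_ir_i\le c_0t_i,\qquad \mu_i\sqrt{r_i}\gtrsim E_i .
\end{equation}
Let $H_i$ be the $N_i\times N_i$ block diagonal matrix whose blocks are $r_i\times r_i$ Hadamard matrices. Each row has $r_i$ nonzero entries, all equal to $\pm1$, and $H_i/\sqrt{r_i}$ is orthogonal. Index its rows by the values of $\omega^i$, and set
\[
y_{i,\omega}=\mu_i\sum_{j:\,H_i(\omega^i,j)\ne0}\varphi_{i,j,H_i(\omega^i,j)},\qquad
p_\omega=c_0\sum_{j<\kappa}z_j(\omega)\psi_j+\sum_{i=1}^\ell y_{i,\omega}+c_\omega\psi_* ,
\]
where $c_\omega$ makes the total mass one. For small $c_0$ we have $0\le c_\omega\le1$. The H\"older norms are bounded independently of $J$, so $p_\omega\in\cH$.

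Suppose two words first differ at position $a$. Their components $y_{i,\omega}$ agree if $J_i<a$. Otherwise, by \eqref{eq:mass}, they differ in norm by at most $2c_0t_i\le2c_0\lambda^a$. The two densities are therefore at distance $\asymp\lambda^a$. So the uniform measure satisfies
\[
\Psi(B(p_\omega,r))\asymp\min\{1,\max(r^d,1/M)\},
\]
and it is doubling of dimension $d$ with a constant independent of $J$.

\emph{Step 3: polynomials that realize the signs.} The matrix $O=\bigotimes_{i=1}^\ell(H_i/\sqrt{r_i})$ is orthogonal. For each prefix $\pi\in\{0,1\}^{J_0}$, let $\tau^\pi$ be the vector of signs of the words with $\omega^0=\pi$, and put
\[
v_\pi=\frac{O^{\mathsf T}\tau^\pi}{2\sqrt J}.
\]
Each entry of $O^{\mathsf T}\tau^\pi$ is a combination of independent signs whose squared coefficients sum to at most $2$. By Hoeffding's inequality, it exceeds $2\sqrt J$ in absolute value with probability at most $2e^{-J}$. There are $2^J$ entries in all. So with probability $1-o(1)$ we have $\|v_\pi\|_\infty\le1$ for every $\pi$, and we assume this from now on.

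Define a kernel $W_\pi$ supported in $U_1\times\dots\times U_\ell$. On the product of the cubes $(j_1,\pm),\dots,(j_\ell,\pm)$, it equals $v_\pi(j_1,\dots,j_\ell)$ times the product of the $\ell$ signs. Elsewhere it is zero. Then $\|W_\pi\|_\infty\le1$, and for $\omega^0=\pi$,
\begin{equation}\label{eq:value}
W_\pi[p_\omega^\ell]=\Big(\prod_{i=1}^\ell\mu_i\sqrt{r_i}\Big)(Ov_\pi)(\omega^1,\dots,\omega^\ell)
=\frac{\tau_\omega}{2\sqrt J}\prod_{i=1}^\ell\mu_i\sqrt{r_i}.
\end{equation}
For $\ell=0$, empty products equal one and $W_\pi$ is the number $v_\pi$.

\emph{Step 4: joining the polynomials.} The sets $\{z(\omega):\omega^0=\pi\}$ are at mutual distances $\gtrsim t_0$. Mollifying the indicators of their neighborhoods gives smooth functions $\chi_\pi:\R^\kappa\to[0,1]$ with disjoint supports. Each equals one on its own set, and its derivatives of order $j$ are $O(t_0^{-j})$. Also fix a smooth $\chi:\R\to[0,1]$ that equals one on $[0,1]$ and zero on $[2,\infty)$. Define the linear maps
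\[
\bar z(p)=\Big(c_0^{-1}\int_{K_j}p\Big)_{j<\kappa},\qquad \bar u(p)=\int_{U_1\cup\dots\cup U_\ell}p,
\]
and the function
\[
f(p)=c_1\,t_0^\theta\;\chi\big(\bar u(p)/t_0\big)\sum_\pi\chi_\pi(\bar z(p))\,W_\pi[p^\ell].
\]

We check that $f\in\cF_\alpha$. A density $p\in\cP$ is nonnegative, so $\bar u(p)$ is the $L_1$ norm of its restriction to $\bigcup_iU_i$. This norm is at most $2t_0$ wherever the cutoff $\chi$ or one of its derivatives is nonzero. At such $p$, the $j$th derivative of $W_\pi[p^\ell]$ has a kernel of size $O(t_0^{\ell-j})$. Each derivative of a cutoff costs a factor $O(1/t_0)$, and at most one $\pi$ contributes at any $p$. The product rule gives
\[
\|f^{(j)}(p)\|_\infty\lesssim c_1t_0^{\alpha-j}\qquad(p\in\cP,\ 0\le j\le\ell+1).
\]
Since $\cP$ is convex, it follows that
\[
\|f^{(\ell)}(p)-f^{(\ell)}(p')\|_\infty\lesssim c_1\min\big(t_0^\theta,\ t_0^{\theta-1}\|p-p'\|\big)\le c_1\|p-p'\|^\theta .
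\]
Thus $f\in\cF_\alpha$ for a small constant $c_1$.

Finally, $\bar z(p_\omega)=z(\omega)$ and $\bar u(p_\omega)\le c_0\ell t_0\le t_0$. So $f(p_\omega)=c_1t_0^\theta W_{\omega^0}[p_\omega^\ell]$. By \eqref{eq:amp}, \eqref{eq:mass} and \eqref{eq:value}, this equals $\delta_0\tau_\omega$ for a number $\delta_0\gtrsim M^{-s}/\sqrt J$ that does not depend on $\omega$. Scaling $f$ down gives every $\delta$ in \eqref{eq:delta}.
\end{proof}

\subsection{Accuracy and sample count}

The next lemma turns Theorem~\ref{thm:geom} into a prediction bound.

\begin{lemma}\label{lem:loo}
Let $M,\eta,\rho$ be as in Theorem~\ref{thm:geom}, and fix $z\in\operatorname{supp}\Psi$. Let $(P_i,x_i,Y_i)$, $0\le i\le m$, be i.i.d., with $P_i\in\operatorname{supp}\Psi$ and $x_i\in\cH$. Suppose that, given $(P_i,x_i)$, the label $Y_i$ has mean $f(P_i)$ and variance at most $\sigma^2$. Let $G$ be the event that $\|P_i-z\|\le5\rho$ and $\|x_i-P_i\|\le\eta$ for all $i$. Put $L=\log^{2\ell+1}M$. Then
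\[
\PP\big(G,\ \Pi_{00}>\tfrac12\big)\lesssim\frac{\rho^dML}{m},\qquad
\EX\big[(\widehat Y-f(P_0))^2;\ G,\ \Pi_{00}\le\tfrac12\big]\lesssim\eta^2L^2+\sigma^2\,\frac{\rho^dML}{m}.
\]
\end{lemma}

\begin{proof}[Proof of the upper bounds in Theorem~\ref{thm:rate}]
Take $\rho=1$. Choose $M=m/\log^{2\ell+2}m$ in case (a) and $M=m^{1/(2s+1)}$ in case (b). By \eqref{eq:dens}, the assumed $n$ gives estimates of accuracy $\eta$ with failure probability $m^{-2}$ each. Hence $\PP(G^c)=O(1/m)$.

In case (a), the first bound of Lemma~\ref{lem:loo} is $o(1)$. The second bound and Markov's inequality give error $O(\eta L)=\tO(m^{-s})$ with probability at least $3/4$.

In case (b), we have $\eta^2=M/m=m^{-2s/(2s+1)}$. The error never exceeds $2$, so Lemma~\ref{lem:loo} gives $\EX(\widehat Y-f(P))^2=\tO(\eta^2)$.
\end{proof}

\begin{proof}[Proof of the upper bound in Theorem~\ref{thm:count}]
Since $s\ge1/d$, we have $M\le\eta^{-d}$ and hence $\rho\ge\eta$. Also $\rho^dM=\min(M,\eta^{-2})$. So the parameters satisfy the assumptions of Theorem~\ref{thm:geom}.

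\emph{The search.} Let $w(p,p')$ be the probability that a comparison of $p$ and $p'$ accepts. It is symmetric in its arguments. Except with probability $\zeta$, all estimates in a comparison are accurate. In that case the comparison accepts if $\|p-p'\|\le\rho$, and passing stage $r$ implies $\|p-p'\|\le5r$.

Put $\bar w(p)=\int w(p,p')\Psi(dp')$. For $p$ in the support, doubling and $\zeta\le\rho^d$ give
\begin{equation}\label{eq:wbar}
\tfrac12\Psi(B(p,\rho))\le\bar w(p)\le\Psi(B(p,5\rho))+\zeta\lesssim\Psi(B(p,\rho)).
\end{equation}
The output of $\mathrm{Near}(p)$ has law $\Psi_p(dp')=w(p,p')\Psi(dp')/\bar w(p)$. It lies outside $B(p,5\rho)$ with probability $O(\zeta\rho^{-d})=O(m^{-2})$.

\emph{The cost.} A call to $\mathrm{Near}(p)$ makes $1/\bar w(p)\lesssim\rho^{-d}$ draws on average. One comparison reaches stage $r$ with probability at most
\[
\Psi(B(p,10r))+\zeta\lesssim(r/\rho)^d\,\bar w(p).
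\]
By Wald's identity and \eqref{eq:dens}, the expected number of points in a call is
\[
\tO\Big(\sum_r(r/\rho)^d\,r^{-2-1/b}\Big)=\tO\big(\rho^{-d}+\rho^{-2-1/b}\big).
\]
There are $m+1$ calls, and $m=\tO(\rho^dM)=\tO(\min(M,\eta^{-2}))$ labels are requested. Including line 5, the expected totals are $\tO(M)$ draws and $\tO(M+\eta^{-4-1/b})$ points. By Markov's inequality, these bounds hold with probability $1-o(1)$ after multiplication by $\log(1/\epsilon)$.

\emph{The accuracy.} First consider an auxiliary experiment in which $Z\sim\Psi$ is drawn first, then $P\sim\Psi_Z$, and lines 4--6 are run unchanged. Given $Z$, the distributions $P_0,\dots,P_m$ are now i.i.d. Apply Lemma~\ref{lem:loo} with $z=Z$ and $\sigma=0$. We have
\[
\PP(G^c)=O(1/m),\qquad \rho^dML/m=o(1),\qquad \eta L=o(\epsilon).
\]
So in the auxiliary experiment the error exceeds $\epsilon$ with probability $o(1)$.

The real and auxiliary experiments differ only in the law of $(P,Z)$. With respect to $\Psi\otimes\Psi$, its density is $w(p,z)/\bar w(p)$ in the real one and $w(p,z)/\bar w(z)$ in the auxiliary one. If $\|p-z\|\le5\rho$, then \eqref{eq:wbar} and doubling give
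\[
\bar w(z)\lesssim\Psi(B(p,6\rho))\lesssim\bar w(p).
\]
On this set the real density is at most a constant times the auxiliary density. Its complement has real probability $O(m^{-2})$. The real failure probability is therefore also $o(1)$.
\end{proof}

\begin{proof}[Proof of the lower bounds in Theorems~\ref{thm:rate} and~\ref{thm:count}]
Let $\Psi$ be the uniform measure of Theorem~\ref{thm:hard}. Draw $\tau$, and assign the regression value $\delta\tau_\omega$ to $p_\omega$. We bound the failure probability averaged over all $\tau$. The sign patterns not realized in $\cF_\alpha$ contribute only $o(1)$ to this average.

\emph{Exact labels.} Suppose a procedure takes points from at most $m\le M/8$ drawn distributions. We help it by revealing the target density, and by revealing each drawn density when it is first sampled.

Generate the target as a uniform word, independent of $\tau$. Generate every other draw by choosing a uniform pair and an independent uniform sign, and taking the member of that pair with that sign. Given $\tau$, this is a draw from $\Psi$. Its label reveals only the chosen sign. So, until the draw is first sampled, its pair is uniform and independent of everything the procedure has seen.

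With probability at least $1-2m/M\ge3/4$, the procedure therefore samples no drawn distribution from the target's pair. On this event, reversing the two values of $\tau$ on the target's pair leaves the whole run unchanged, but reverses $f(P)$. Hence the error is at least $\delta$ with probability at least $3/8$. After subtracting $o(1)$, some $f\in\cF_\alpha$ has failure probability greater than $1/4$.

For Theorem~\ref{thm:rate}(a), take the least power of two $M\ge8m$ and the largest $\delta$ in \eqref{eq:delta}. For Theorem~\ref{thm:count}, take $\delta=2\epsilon$ and the largest power of two $M$ allowed by \eqref{eq:delta}. It satisfies $M\asymp(\epsilon\sqrt{\log(1/\epsilon)})^{-1/s}$.

\emph{Noisy labels.} Take $M\asymp m^{1/(2s+1)}$ and the largest $\delta$ in \eqref{eq:delta}. Let each label be $\pm1$ with the prescribed mean. Condition on the target and on $\tau$ outside the target's pair. The two remaining hypotheses are equally likely. The Kullback--Leibler divergence between them is $O(m\delta^2/M)=o(1)$, even when all densities are observed. By Pinsker's inequality, the error is at least $\delta$ with probability $1/2-o(1)$. So some $f\in\cF_\alpha$ has expected error $\gtrsim\delta\asymp m^{-s/(2s+1)}/\sqrt{\log m}$.
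\end{proof}

\subsection{Proofs of the lemmas}

\begin{proof}[Proof of Lemma~\ref{lem:thin}]
By \eqref{eq:factor} we have $1\le\nu'\le N$. So the second entry of \eqref{eq:update} lies between $1$ and the third entry. Fix $1\le T\le\min(RN,t^{-d})$. Since $T\le t^{-d}$, the quantity to be bounded equals $AA'\min(1,\sqrt{\nu\nu'/T})$.

We factor $T=T_1T_2$. If $T\le\nu\nu'$, choose $T_1\in[1,\nu]$ and $T_2\in[1,\nu']$. Otherwise choose $T_1\in[\nu,R]$ and $T_2\in[\nu',N]$. In both cases,
\[
AA'\min\Big(1,\sqrt{\frac{\nu\nu'}{T}}\Big)=A\min\Big(1,\sqrt{\frac{\nu}{T_1}}\Big)\cdot A'\min\Big(1,\sqrt{\frac{\nu'}{T_2}}\Big).
\]
Write $T_2=T^u$ with $u\in[0,1]$. By assumption, the first factor is at most $T^{-(1-u)s_{i-1}}$.

For the second factor, use $t\le T^{-1/d}$ and $N^{-b}\le T^{-bu}$. They give
\[
A'\le T^{-1/d},\qquad A'\le T^{-bu},\qquad A'\nu'\le T^{-bu}.
\]
Consequently,
\[
\min\Big(A',\sqrt{\frac{A'\cdot A'\nu'}{T^u}}\Big)\le
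\min\Big(T^{-\frac1d},\ T^{-\frac1{2d}-\frac{1+b}2u},\ T^{-(\frac12+b)u}\Big)=T^{-g(u)}.
\]
The product is at most $T^{-(1-u)s_{i-1}-g(u)}\le T^{-s_i}$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:width}]
Let $F=\max_x|\Phi(x)|$, and restrict all integrals to the set where $F>0$. Define an operator $\mathcal A$ from $L_2$ to $(\R^{m+1},|\cdot|_m)$ by $(\mathcal Ah)_i=\int h\,\Phi(x_i)/\sqrt F$. Its squared Hilbert--Schmidt norm is
\[
\frac1{m+1}\sum_i\int\frac{\Phi(x_i)^2}{F}\le A_1 .
\]
So at most $A_1A_2/\eta^2$ of its singular values exceed $\eta/\sqrt{A_2}$. Take the span of the corresponding left singular vectors. The vector to be approximated is $\mathcal Ah$ with $h=W\sqrt F$, and $\|h\|_2\le\sqrt{A_2}$. Its distance from that span is therefore at most $\eta$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:loo}]
Let $y=(f(P_i))_{i=0}^m$. On $G$, property \eqref{eq:cover} shows that the $x_i$ satisfy the covering assumption of Theorem~\ref{thm:geom}. Also $|f(P_i)-f(x_i)|\le\eta$. So on $G$,
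\[
\operatorname{tr}\Pi\lesssim\rho^dML,\qquad |y-\Pi y|_m\lesssim\eta L .
\]
The event $G$ and the construction of $V$ are symmetric in the indices. By exchangeability,
\[
\EX[\Pi_{00};G]\lesssim\frac{\rho^dML}{m},\qquad \EX\big[(y-\Pi y)_0^2;G\big]\lesssim\eta^2L^2 .
\]
The first claim follows from Markov's inequality.

For the second claim, let $\Pi_{00}\le1/2$ and $\xi_i=Y_i-f(P_i)$. Before clipping,
\[
(1-\Pi_{00})(y_0-\widehat Y)=(y-\Pi y)_0-\sum_{i\ge1}\Pi_{0i}\xi_i .
\]
Given all the $(P_i,x_i)$ and $V$, the last sum has mean zero and variance at most $\sigma^2\sum_i\Pi_{0i}^2=\sigma^2\Pi_{00}$. Clipping cannot increase the error, since $|y_0|\le1$. So the conditional mean squared error is at most $4(y-\Pi y)_0^2+4\sigma^2\Pi_{00}$. Taking the expectation over $G$ completes the proof.
\end{proof}

\section{Conclusion}

We have determined, up to logarithmic factors, the number of distributions needed for distribution regression under a doubling measure at every smoothness order $\alpha\ge1$. Beyond the Lipschitz case, the doubling dimension and $\alpha$ no longer determine the rate. The dimension and smoothness of the densities also enter, even when the densities are observed exactly. Smoothness improves polynomially on the closest point whenever $d>k/(k+\beta)$, but always by less than the finite-dimensional formula predicts.

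For the total number of sample points, our bounds match when $d/\alpha_*\ge4+k/\beta$. Below this threshold we do not determine the optimal count. We also do not determine the least $n$ for which Theorem~\ref{thm:rate} holds, the exact logarithmic factors, or the cost of adapting to unknown $d$, $\beta$ and $\alpha$.

\end{document}
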